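# A Dichotomy for Scheduling Parallel Jobs of Restricted Sizes on a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel job occupies several machines at once; their number is its size. On up to three machines, the minimum makespan can be computed by a dynamic program that stores only the machine loads. On four or more machines, the problem is strongly NP-hard. We ask which job sizes are responsible, and we answer this for every fixed number of machines $m$ and every set $S$ of permitted sizes with $1\in S$. If $S\subseteq\{1,m-1,m\}$, or if $m=4$ and $S\subseteq\{1,2,4\}$, then loads suffice and the problem can be solved in time $O(nP^{m-1})$, where $P$ is the total processing time of the $n$ jobs. In every other case, it is strongly NP-hard. This holds for rigid jobs and for moldable jobs with arbitrary processing times. In particular, jobs of sizes 1 and 2 admit a pseudo-polynomial algorithm on four machines but not on five, unless P = NP. Without assuming $1\in S$, we show that any two sizes $u<v$ give a strongly NP-hard problem once $m\ge uv+3u+v$.

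## 1 Introduction

Suppose that a crew of movers has to empty a house. A box is carried by one person and a sofa by two, every trip takes a known time, and the crew wants to finish as early as possible. A natural plan is to distribute the work evenly and to think about the order later. This can fail, because two people who share a sofa must be free at the same moment. We will see that the plan can always be made to work for a crew of four. For a crew of five, the problem is strongly NP-hard.

In scheduling terms, this is $Pm|size|C_{\max}$ with sizes 1 and 2. Jansen and Kahler [8] treat the more general problem $Pm|any|C_{\max}$ for $m\le 3$ in just this way: their dynamic program balances the machine loads, and the starting times are recovered afterwards. They remark that the table could be filled for any $m$, but that strong NP-hardness [4, 6] prevents the second step for $m\geq 4$. Their remark concerns instances in which all sizes may occur, whereas applications often have only a few. So for which sizes does balancing the loads still work? And where it does not, could a more elaborate pseudo-polynomial algorithm succeed?

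We answer both questions whenever ordinary one-machine jobs are permitted. Writing "$\in S$" for the restriction to sizes from $S$, our main result is the following.

**Theorem 1.** *Fix $m$ and a set $S\subseteq\{1,\dots,m\}$ with $1\in S$. If*

$$S\subseteq\{1,m-1,m\}\qquad\text{or}\qquad m=4\text{ and }S\subseteq\{1,2,4\},\tag{1}$$

*then $Pm|size\in S|C_{\max}$ and $Pm|any\in S|C_{\max}$ can be solved in time $O(nP^{m-1})$. Otherwise, both are strongly NP-hard.*

Hence, unless P = NP, the dynamic program over loads already solves every one of these problems that has a pseudo-polynomial algorithm at all.

Section 2 fixes the terminology, reviews earlier work and lists our results. Section 3 contains the algorithm, and Section 4 contains the reductions that complete Theorem 1. In Section 5, we drop the assumption $1\in S$. Section 6 collects open problems, and Appendix A contains two correctness proofs.

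## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$. The number of machines and the set of sizes are constants throughout.

### 2.1 3-Partition

All our reductions start from the following problem. It is strongly NP-hard [5], so we may assume that $D$ is polynomially bounded in $z$.

**Problem 2 (3-Partition).**

*Instance:* Integers $z\ge2$ and $D$, and items $a_1,\dots,a_{3z}\in\mathbb N$ with $D/4<a_i<D/2$ and $\sum_i a_i=zD$.

*Task:* Decide whether the items can be partitioned into $z$ sets of sum $D$ each.

### 2.2 Scheduling

There are $m$ identical machines and $n$ jobs. In $Pm|size\in S|C_{\max}$, the jobs are *rigid*: job $j$ has a size in $S$ and a positive integer processing time, also called its *length*. It runs without interruption on that many machines simultaneously, and these need not be adjacent. In $Pm|any\in S|C_{\max}$, the jobs are *moldable*: we are given an arbitrary positive integer length $p_j(k)$ for each $k\in S$ and may choose the size. We denote the sum of all lengths in the input by $P$.

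The decision version asks for a schedule with makespan at most $y$. Hardness for rigid jobs implies hardness for moldable jobs, since we can give every unwanted size the length $y+1$.

The *load* of a machine is the total length of the jobs that use it. The *work* of a job is its size times its length. If the total work is $my$, a schedule with makespan at most $y$ has no idle time. When only two sizes occur, we call the jobs *narrow* and *wide*.

**Observation 3.**

1. *Given starting times can be realized on $m$ machines if and only if the running jobs have total size at most $m$ at all times.*
2. *Adding $s$ machines and a job of size $s$ and length $y$ does not change the answer.*
3. *Suppose that each job $j$ has length $\Lambda p_j+\varepsilon_j$, where the $p_j\ge0$ are integers and $\sum_j|\varepsilon_j|<\Lambda/2$. In a schedule without idle time, divide all starting and completion times by $\Lambda$ and round them to the nearest integer. The result is a schedule for the lengths $p_j$ on the same machines, and jobs that did not overlap keep their order.*

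*Proof.* For part 1, go through the jobs by starting time and give each one any free machines. Part 2 follows from part 1. For part 3, the starting time of $j$ is the total length of its predecessors $i$ on any one of its machines. It is therefore mapped to $\sum_i p_i$, and the completion time is mapped to $\sum_i p_i+p_j$. Finally, rounding is monotone. ∎

### 2.3 The Results by Du and Leung and by Henning et al.

Du and Leung [4] gave pseudo-polynomial algorithms for two and three machines and proved strong NP-hardness for five. Jansen and Kahler [8] improved the running times to $O(nP)$ and $O(nP^2)$. Henning et al. [6] settled the remaining case: $P4|size|C_{\max}$ is strongly NP-hard.

These hardness results are stated for unrestricted sizes, and the instances in [6] use all of the sizes 1, 2 and 3. We are not aware of an earlier classification by size sets, although individual cases may be implicit in [4]. The sets $\{1,k\}$ were studied by Błażewicz et al. [2] for unit-time and for preemptive jobs.

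Like [6], we encode several counters in the digits of the lengths and use them to force a frame for the items of 3-Partition. The additional difficulty is that we have only one size of wide jobs from which to build this frame.

### 2.4 Our Results

We show the following:

- The cases in (1) can be solved in time $O(nP^{m-1})$. This includes four machines with sizes that are powers of two (Theorem 6).
- For $k\ge3$, the sizes $\{1,k\}$ are strongly NP-hard for all $m\ge k+2$ (Theorem 8).
- The sizes $\{1,2\}$ are strongly NP-hard for all $m\ge5$ (Theorem 9).
- Any two sizes $u<v$ are strongly NP-hard for all $m\ge uv+3u+v$ (Theorem 11).

For Theorem 1, we take only the case $m=4$, $S\supseteq\{1,2,3\}$ from [6].

## 3 Problems Where Loads Suffice

We first describe a situation in which loads determine the makespan. The lemma is the dynamic program of [8] together with the canonical schedule of [4], stated for general $m$.

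**Lemma 4.** *Let each of $\mathcal L$ and $\mathcal R$ be a family of pairwise disjoint subsets of $[m]$. Let $\mathcal F$ consist of these subsets, all singletons and $[m]$. For rigid or moldable jobs, a best schedule among those that run every job on a set from $\mathcal F$ can be found in time $O(nP^{m-1})$.*

*Proof.* Consider an assignment of the jobs to sets from $\mathcal F$ with maximum load $y$. Start with the jobs assigned to $[m]$. Directly afterwards, run the jobs of each set in $\mathcal L$ consecutively. Run the jobs of each set in $\mathcal R$ consecutively so that they finish at time $y$. Every machine lies in at most one set of each family, so its remaining time is a single interval, which is long enough for its one-machine jobs. Hence it suffices to minimize the maximum load.

For each $j$ and all $t_1,\dots,t_{m-1}\in\{0,\dots,P\}$, we store the least load of machine $m$ over all assignments of the first $j$ jobs that give the other machines the loads $t_1,\dots,t_{m-1}$. An entry is computed in constant time by trying the sets in $\mathcal F$ that have a permitted size for job $j$. ∎

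The family $\mathcal F$ matters even for $m=3$. Three jobs with $p_j(2)=1$ and $p_j(1)=p_j(3)=3$ can be spread over the three pairs of machines with all loads equal to 2, but the optimal makespan is 3. So the pair $\{1,3\}$, which appears in the recurrence in the appendix of [8], has to be left out. This does not affect the running time obtained there.

To find suitable families, we view a schedule as a flow and apply the usual integer decomposition argument (see e.g. [1]).

**Lemma 5.** *Suppose that all jobs have size $1$ or $k$, where $2\le k\le m$. In any schedule, the machines can be reassigned, without changing the starting times, so that every wide job uses exactly one machine from each residue class modulo $k$.*

*Proof.* Fill all idle time up to the makespan $y$ with narrow dummy jobs. Regard each job as an arc from its starting time to its completion time. The sizes then form a flow of value $m$ from $0$ to $y$ in an acyclic network. Let $q:=\lfloor m/k\rfloor$.

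For $h=k,k-1,\dots,1$, we maintain an integral flow $f$ that is $h$ on wide arcs, is $0$ or $1$ on narrow arcs, and has value $hq+\rho$ for some $0\le\rho\le h$. By the integrality of flows, there is an integral flow $f'$ that arises from $f/h$ by rounding each arc value and the total value up or down. This flow is $1$ on wide arcs and at most $f$ on narrow arcs. Its value is $q$ if $\rho=0$, it is $q+1$ if $\rho=h$, and it is one of the two otherwise. So $f-f'$ satisfies the invariant for $h-1$.

We obtain $k$ flows that sum to the original one. Each of them splits into $q$ or $q+1$ arc-disjoint paths, which cover every wide arc exactly once. We use these $m$ paths as the machines. The numbers of paths are exactly the sizes of the residue classes modulo $k$ in $[m]$, so we can number the machines as claimed. ∎

**Theorem 6.** *If (1) holds, then $Pm|size\in S|C_{\max}$ and $Pm|any\in S|C_{\max}$ can be solved in time $O(nP^{m-1})$.*

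*Proof.* Take an optimal schedule and fix the sizes that it uses. A job of size $m$ runs alone, so we can move all such jobs to the beginning. For $m\le2$, Lemma 4 applies with $\mathcal L=\mathcal R=\emptyset$. Otherwise, we apply Lemma 5 to the rest of the schedule.

If $S\subseteq\{1,m-1,m\}$, let $k=m-1$. The residue classes are $\{1,m\},\{2\},\dots,\{m-1\}$, so we may take $\mathcal L=\{\{1,\dots,m-1\}\}$ and $\mathcal R=\{\{2,\dots,m\}\}$.

If $m=4$ and $S\subseteq\{1,2,4\}$, let $k=2$. Every wide job uses an odd and an even machine, so we may take $\mathcal L=\{\{1,2\},\{3,4\}\}$ and $\mathcal R=\{\{2,3\},\{1,4\}\}$.

In both cases, Lemma 4 finds an optimal schedule. ∎

## 4 Problems With Sizes 1 and $k$

Both hardness results of this section use the same construction. Call a schedule *chained* if no two wide jobs overlap in time and any two consecutive wide jobs share a machine.

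**Lemma 7.** *Fix $k\ge2$. From a 3-Partition instance, we can compute in polynomial time a threshold $y$ and a set $I_k$ of jobs with sizes $1$ and $k$ and total work $(k+2)y$, where $y$ is polynomially bounded in $z$ and $D$. The 3-Partition instance is positive if and only if $I_k$ has a chained schedule with makespan $y$ on $k+2$ machines.*

*Proof.* Let $B:=20kz^2$. Set $w_t:=t$ for $t\in[z-1]$ and $w_t:=0$ for all other integers $t$. Define

$$(g_t,o_t):=\begin{cases}(w_tB,\ w_t)&\text{if $t$ is odd,}\\(w_tB^2,\ 0)&\text{if $t$ is even.}\end{cases}$$

Let $b_t:=3DB^3+o_t-o_{t-1}$ for $t\in[z]$ and $b_0:=b_{z+1}:=0$. We write $G_{\rm odd}$ and $G_{\rm even}$ for the sums of the $g_t$ over odd and even $t$, and we set

$$G:=G_{\rm odd}+G_{\rm even},\qquad y:=G+\sum_{t\in[z]} b_t=G+3zDB^3.$$

The set $I_k$ consists of these jobs:

| Jobs | Size | Length |
|---|---|---|
| an *item job* for each $i\in[3z]$ | $k$ | $a_iB^3$ |
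| a *spacer* for each $t\in[z]$ | $k$ | $b_t-DB^3$ |
| $k-1$ *short jobs* for each $t\in[z-1]$ | $1$ | $g_t$ |
| a *long job* $L_t$ for each $t=0,\dots,z$ | $1$ | $g_{t-1}+b_t+g_t+b_{t+1}+g_{t+1}$ |

We call $L_t$ even or odd according to $t$. The even long jobs have total length $y+G_{\rm odd}$, and the odd ones have total length $y+G_{\rm even}$. So the total work is $k(y-G)+(k-1)G+2y+G=(k+2)y$.

Divide $[0,y]$ into intervals of lengths $b_1,g_1,b_2,\dots,g_{z-1},b_z$, in this order. We call the interval for $b_t$ *period $t$* and the interval for $g_t$ *pause $t$*. Write $[\sigma_t,\tau_t]$ for pause $t$, and set $\sigma_{-1}=\sigma_0=0$ and $\tau_z=\tau_{z+1}=y$. Then $L_t$ has length $\tau_{t+1}-\sigma_{t-1}$.

Given a solution of 3-Partition, we build the following *reference schedule*:

- In period $t$, spacer $t$ and the item jobs of the $t$-th set run on the machines $1,\dots,k-1$ and $k+(t\bmod3)$.
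- In pause $t$, the short jobs for $t$ run on the machines $1,\dots,k-1$.
- Job $L_t$ runs during $[\sigma_{t-1},\tau_{t+1}]$ on machine $k+((t-1)\bmod3)$.

Each of the last three machines takes part in every third period, and its long jobs fill exactly the remaining time. So the schedule is feasible. It is chained because all wide jobs use machine 1.

For the converse, note that every wide job leaves two machines free. Following these through the schedule gives two sequences of narrow jobs. The offsets $o_t$ force the even long jobs into one sequence and the odd ones into the other. The numbers $w_t$ then determine the pauses one after the other, up to mirroring. The full argument is in Appendix A.1. ∎

**Theorem 8.** *For all $k\ge3$ and $m\ge k+2$, the problem $Pm|size\in\{1,k\}|C_{\max}$ is strongly NP-hard.*

*Proof.* Since $2k>k+2$, any two wide jobs on $k+2$ machines share a machine. So every schedule is chained, and Lemma 7 gives the claim for $m=k+2$. Observation 3.2 extends it to larger $m$. ∎

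For $k=2$, schedules on four machines need not be chained. We use a fifth machine to enforce this property by a parity argument.

**Theorem 9.** *For all $m\ge5$, the problem $Pm|size\in\{1,2\}|C_{\max}$ is strongly NP-hard.*

*Proof.* By Observation 3.2, it suffices to treat $m=5$. Let $\Lambda:=3(z+18)$ and $y':=\Lambda y+1$. Set $d_0:=3$ and $d_z:=-2$. For $t\in[z-1]$, set $d_t:=1$ if $t$ is even and $d_t:=0$ if $t$ is odd.

Multiply all lengths in $I_2$ by $\Lambda$ and add $d_t-d_{t-1}$ to the length of spacer $t$. Then add

- a narrow job $Z$ of length $y'-2$,
- two wide *unit jobs* of length 1, and
- four narrow jobs of length 3.

The threshold is $y'$. The total work is $4\Lambda y-10+(y'-2)+4+12=5y'$.

Suppose that the 3-Partition instance is positive, and stretch the reference schedule by $\Lambda$. Delay pause $t$ by $d_t$ and every odd long job by 1. Let period 1 start at time 3 and let period $z$ end at time $y'-3$. The new spacers fit the new periods. The jobs of length 3 go before the first and after the last period, and $Z$ runs on machine 5 during $[1,y'-1]$. During $[0,1]$, machine 5 and the machine of $L_1$ are free. During $[y'-1,y']$, machine 5 and the machine of the last even long job are free. The unit jobs go there. For later use, note that no two wide jobs overlap in this schedule.

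Conversely, take a schedule with makespan at most $y'$. It has no idle time, so all starting times are integers. Let machine 5 be the one that runs $Z$. Its remaining two time units can only be filled by the unit jobs, so $Z$ starts at time 0, 1 or 2.

*The position of $Z$.* At any time strictly between $0$ and $y'$, the jobs that end and the jobs that start have the same total size. Hence the number of narrow jobs that start or end at this time is even. At the times $0$ and $y'$, this number is odd, because there are five machines.

Call a time *critical* if an odd number of narrow jobs other than $Z$ start or end at it. The length of every such job is divisible by 3. So its two endpoints lie in the same residue class modulo 3, which we call the *class* of the job. Consequently, each residue class contains an even number of critical times.

If $Z$ started at time 0, the critical times would be $y'-2$ and $y'$. If it started at time 2, they would be $0$ and $2$. Both are impossible. So $Z$ starts at time 1, and the critical times are $0$ and $y'-1$ in class 0, and $1$ and $y'$ in class 1.

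*The other wide jobs are chained.* Consider a non-integral time in $(1,y'-1)$. Exactly one critical time of class 0 precedes it, so an odd number of jobs of class 0 are running. The same holds for class 1. Together with $Z$, these jobs leave room for at most one wide job. In the first and the last time unit, there is room for only one wide job next to the unit job. So the wide jobs from $I_2$ never overlap, and they all run on the machines $1,\dots,4$.

Suppose that two consecutive ones, $J$ and $J'$, use disjoint pairs of machines. Half a time unit before $J$ ends, the two machines of $J'$ then run one job of class 0 and one job of class 1. Until $J'$ starts, these machines run only narrow jobs with lengths divisible by 3. So the starting time of $J'$ is congruent to both 0 and 1 modulo 3, a contradiction.

Finally, we apply Observation 3.3 to the machines $1,\dots,4$, with $p_j=0$ for the jobs of lengths 1 and 3. The errors sum to at most $(z+4)+2+12<\Lambda/2$ in absolute value. We obtain a chained schedule for $I_2$ with makespan $y$, so the 3-Partition instance is positive by Lemma 7. ∎

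The free choice of machines is essential here. If two-machine jobs must use adjacent machines $\{i,i+1\}$, Lemma 4 solves the problem in time $O(nP^{m-1})$ for every $m$: put the pairs with odd $i$ into $\mathcal L$ and the others into $\mathcal R$.

*Proof of Theorem 1.* Theorem 6 gives the algorithm. If (1) fails, then $S$ contains some $k$ with $2\le k\le m-2$. For $m\ge5$, hardness follows from Theorem 8 or Theorem 9. For $m=4$, the failure of (1) means that $\{1,2,3\}\subseteq S$. Hardness then follows from the strong NP-hardness of $P4|size|C_{\max}$ [6], since a job of size 4 can be deleted after subtracting its length from $y$. ∎

## 5 Problems With Two Arbitrary Sizes

We now consider two sizes $u<v$, where $u$ may be larger than 1. For $v\ge2u$, the instances from Section 4 can be reused. For closer sizes, we need one more source of hardness.

**Lemma 10.** *The following problem is strongly NP-hard. We are given one-machine jobs of total length $3y$, some of which are marked as* exclusive. *Decide whether they can be scheduled on three identical machines with makespan $y$ so that no two exclusive jobs overlap in time.*

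The proof is in Appendix A.2. It first treats dedicated machines, a model studied by Kellerer and Strusevich [9], with a counting argument in the spirit of those for prescribed machine sets [7]. It then enforces the dedication through small changes of the lengths.

**Theorem 11.** *For all positive integers $u<v$ and all $m\ge uv+3u+v$, the problem $Pm|size\in\{u,v\}|C_{\max}$ is strongly NP-hard.*

*Proof.* We first show hardness for some $m_0\in\{2u+v,\,3u+v\}$. By Observation 3.1, it only matters which combinations of jobs can run at the same time.

*Case $v\ge3u$.* Let $m_0:=2u+v$ and $k:=\lfloor v/u\rfloor\ge3$. We can run up to $k+2$ narrow jobs, or one wide job and up to two narrow jobs. These are the same combinations as for the sizes $\{1,k\}$ on $k+2$ machines, so Theorem 8 applies.

*Case $2u\le v<3u$.* Let $m_0:=3u+v$, and replace the sizes 1 and 2 by $u$ and $v$ in the instance from the proof of Theorem 9. Next to zero, one or two wide jobs, there is room for exactly five, exactly three or at most one narrow job, respectively. Three wide jobs do not fit. So every schedule yields one for the original sizes on five machines. Conversely, the schedule that we built for positive instances never runs two wide jobs at once, so it remains feasible.

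*Case $v<2u$.* Let $m_0:=2u+v$. In an instance from Lemma 10, give the exclusive jobs size $v$ and all others size $u$. A schedule as in the lemma fits on $m_0$ machines. Conversely, at most three jobs can run at once, since $m_0<4u$. As the total length is $3y$, exactly three run at all times in a schedule with makespan at most $y$. Since $u+2v>m_0$, at most one of them is exclusive.

Now let $d:=\gcd(u,v)$, and let $M$ be the largest multiple of $d$ that is at most $m-m_0$. Since $M\ge uv$, it is a non-negative integer combination of $u$ and $v$. Observation 3.2 therefore gives hardness for $m_0+M$ machines. Fewer than $d$ machines remain, and they make no difference, because $m_0+M$ and both sizes are multiples of $d$. ∎

## 6 Conclusion

For size sets that contain 1, we have determined when makespan minimization on a fixed number of machines is pseudo-polynomial, assuming P ≠ NP. By scaling, the classification also covers every set whose smallest size divides the others.

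For the remaining sets, Theorem 11 leaves only finitely many values of $m$ each, but we do not have a complete classification. The sizes $\{2,5\}$ on ten machines are a concrete open case. A classification for jobs that need adjacent machines would also be interesting; it must look different, as the sizes $\{1,2\}$ show. Finally, we do not know whether the exponent $m-1$ in Theorem 6 is optimal. Bringmann et al. [3] exclude the running time $2^{o(n)}P^{o(m)}$ under the Exponential Time Hypothesis already for $S=\{1\}$, but they leave the exact exponent open.

## A Omitted Proofs

### A.1 Chained Schedules

We complete the proof of Lemma 7 by showing that a chained schedule for $I_k$ with makespan $y$ yields a solution of 3-Partition.

**Properties of the lengths.** Every length in $I_k$ is defined as a polynomial in $B$. We call its coefficients of $1$, $B$ and $B^2$ the *digits* 0, 1 and 2; digit 0 may be negative. The digits of a collection of jobs are the sums of the digits of its members. We need three facts.

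**(a)** *If two collections, each containing every job at most twice, have the same total length, then they have the same digits.* There are at most $3kz$ jobs, and each digit of a job has absolute value at most $2z$. So corresponding digits of the collections differ by at most $12kz^2<B$. Reducing modulo $B$, $B^2$ and $B^3$ in turn shows that they agree.

When applying (a), we represent $y$ by all wide jobs together with one short job for each $t$. Its digit 0 is zero.

**(b)** *Every wide job and every long job has length at least $B^3>kG$.* This follows from the definitions and $G\le z^2B^2$.

**(c)** *Digit 0 of a set of narrow jobs is zero if and only if the set contains all even long jobs or none of them.* Digit 0 vanishes for short jobs and for odd long jobs. For even $t$, digit 0 of $L_t$ is $w_{t+1}-w_{t-1}$. These numbers sum to zero, and all but the last one are positive.

**Step 1: Blocks, gaps and legs.** The schedule has no idle time. Suppose that a wide job starts at the moment at which the previous one ends. All machines of these two jobs are between jobs at that moment. We can therefore permute their later contents so that both jobs use the same machines, and the schedule stays chained. We do this from left to right.

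The wide jobs now form maximal uninterrupted runs $K_1,\dots,K_r$, each on a fixed set of $k$ machines. We call them *blocks*. For $i\in[r-1]$, *gap $i$* is the interval between $K_i$ and $K_{i+1}$, which has positive length. Gap 0 and gap $r$ are the possibly empty intervals before $K_1$ and after $K_r$. All gaps together have length $G$.

Each block leaves out two machines. Block by block, we label these two machines $X$ and $Y$ so that a machine left out by two consecutive blocks keeps its label. If a label is on different machines during $K_i$ and $K_{i+1}$, we say that it is *handed over* in gap $i$.

Consider a maximal sequence of blocks $K_i,\dots,K_{i'}$ during which a label stays on one machine. This machine is used by $K_{i-1}$ and $K_{i'+1}$, if these exist. So narrow jobs fill it exactly from the start of gap $i-1$ to the end of gap $i'$. We call this set of jobs a *leg* of the label.

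Different legs have no job in common. Two consecutive legs of a label overlap in time exactly in the gap in which the label is handed over. Hence each label satisfies

$$\text{total length of its legs}\;=\;y+\text{total length of its handover gaps}.\tag{2}$$

Likewise, if the label is handed over in a gap that ends at time $\theta$, then

$$\text{total length of its legs ending by }\theta\;=\;\theta+\text{total length of its earlier handover gaps}.\tag{3}$$

Every narrow job outside the legs lies within a gap, on a machine that is used by all blocks adjacent to this gap. The jobs in the gap on such a machine fill it exactly, and we call them a *filling*. Gaps 0 and $r$ have $k$ fillings each. Any other gap has $k-h$ fillings, where $h$ is the number of labels handed over in it. We have $k-h\ge1$ because the schedule is chained.

By (b), fillings consist of short jobs, and every leg contains a long job. When applying (a), we represent a gap by one of its fillings.

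**Step 2: The labels separate the long jobs.** The right-hand side of (2) has digit 0 equal to zero. By (a) and (c), all even long jobs therefore lie in legs of the same label, say $X$. Their total length is at least $y$, while the right-hand side of (2) is at most $y+G$. So by (b), the legs of $X$ contain no further long job, and all odd long jobs lie in legs of $Y$.

Suppose that both labels are handed over in one gap, which ends at time $\theta$. Eliminating $\theta$ from the two equations (3) and applying (a), we see that the $X$-legs ending by $\theta$ have the same digit 0 as the $Y$-legs ending by $\theta$, namely zero. But $X$ has a leg that ends at $\theta$ and a leg that ends later, and both contain even long jobs. This contradicts (c).

So every gap has at least $k-1$ fillings. This accounts for short jobs of total length $(k-1)G$, that is, for all of them. It follows that gaps 0 and $r$ are empty, that exactly one label is handed over in every other gap, and that the legs contain only long jobs. We speak of *$X$-gaps* and *$Y$-gaps* according to the label that is handed over.

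**Step 3: The gaps are the pauses.** By (2), the $X$-gaps have total length $G_{\rm odd}$ and the $Y$-gaps have total length $G_{\rm even}$. The digits of short jobs are non-negative. So by (a), every $X$-gap has digit 2 equal to zero, and its length is $wB$, where $w$ is its digit 1. In the same way, every $Y$-gap has length $wB^2$, where $w$ is its digit 2. In both cases, we call $w\ge1$ the *weight* of the gap.

For an $X$-leg, we call digit 1 its *own digit* and digit 2 its *cross digit*. For a $Y$-leg, the roles are exchanged. A leg is as long as the blocks and gaps that it covers, and blocks contribute to neither of these digits. Thus (a) gives:

- The own digit of a leg is the total weight of the handover gaps at its ends.
- The cross digit of a leg is the total weight of the other label's gaps that it covers.

By Step 2, job $L_t$ contributes $w_{t-1}+w_{t+1}$ to the own digit of its leg and $w_t$ to the cross digit.

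A leg that covers only one block has cross digit zero. Since $G>0$, we have $r\ge2$, so there are at least two such legs: the one that ends with gap 1 and the one that starts with gap $r-1$. Only $L_0$ and $L_z$ contribute zero to the cross digit. Hence these two legs are $\{L_0\}$ and $\{L_z\}$, and no other leg covers only one block. In particular, $X$-gaps and $Y$-gaps alternate. By mirroring the schedule if necessary, we may assume that $\{L_0\}$ is the leg that ends with gap 1.

We show by induction on $t\in[z-1]$ that $t\le r-1$, that gap $t$ equals $[\sigma_t,\tau_t]$ and has weight $t$, and that the leg ending with it is $\{L_{t-1}\}$.

The leg $\{L_0\}$ starts at time 0, ends at time $\tau_1$ and has own digit 1. This proves the claim for $t=1$.

Now assume the claim up to some $t\le z-2$. Consider the label that is not handed over in gap $t$, and its leg covering this gap. By alternation, the leg starts at time $\sigma_{t-1}$ and covers no other gap of the opposite label. So its cross digit is $t$. The jobs $L_0,\dots,L_{t-1}$ and $L_z$ lie in other legs, and every remaining job $L_s$ contributes $s\ge t$ to the cross digit. The leg must therefore be $\{L_t\}$.

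This leg ends at time $\tau_{t+1}<y$. So $t+1\le r-1$, and gap $t+1$ ends at that time. The own digit $w_{t-1}+w_{t+1}$ shows that gap $t+1$ has weight $w_{t+1}=t+1$. It is an $X$-gap exactly if $t$ is even, so its length is $g_{t+1}$. This completes the induction.

**Step 4: The partition.** The first $z-1$ gaps already have total length $G$. So there are no further gaps, and the blocks are exactly the $z$ periods. A period has length at most $3DB^3+z$ and a spacer has length at least $2DB^3-z$. Thus no period contains two spacers, and each contains exactly one.

The total length of the item jobs in a period then differs from $DB^3$ by at most $2z$. It is a multiple of $B^3$, so it equals $DB^3$. Hence the periods partition the items into $z$ sets of sum $D$. ∎

### A.2 Exclusive Jobs on Three Machines

*Proof of Lemma 10.* Given a 3-Partition instance, let $\alpha:=zD+1$, $\beta:=(z+1)\alpha$ and $y_0:=z(\alpha+\beta+D)$. We form three groups of jobs:

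| Group | Exclusive jobs | Other jobs |
|---|---|---|
| 1 | $z$ of length $\alpha$ | $z$ of length $\beta+D$ |
| 2 | $z$ of length $\beta$ | $z-1$ of length $\alpha+D$, one of length $\alpha$, one of length $D$ |
| 3 | the items $a_1,\dots,a_{3z}$ | $z$ of length $\alpha+\beta$ |

Each group has total length $y_0$, and so do the exclusive jobs.

**Dedicated machines.** Suppose first that group $c$ has to run on machine $c$. Given a solution of 3-Partition, run the exclusive jobs in $z$ rounds. Each round consists of a job of length $\alpha$, a job of length $\beta$ and one set of the solution, in this order. The other jobs fill the remaining intervals exactly.

Conversely, take a schedule with makespan $y_0$. It has no idle time, and exactly one exclusive job runs at all times. Consider a moment at which an exclusive job starts or ends. Let $i$ and $j$ be the numbers of completed exclusive jobs of groups 1 and 2, and let $s\le zD$ be the total length of the completed items. The current time is then $i\alpha+j\beta+s$. We distinguish the group of the exclusive job that starts or ends.

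- *Group 3.* Machine 3 has completed other jobs of total length $i\alpha+j\beta$. Since $\beta>z\alpha$, we get $i=j$.
- *Group 1.* Machine 1 has completed other jobs of total length $j\beta+s$. Since $\beta>zD$, we get $s=jD$.
- *Group 2.* Machine 2 has completed other jobs of total length $i\alpha+s$. Let $e_\alpha,e_D\in\{0,1\}$ indicate whether its single jobs of lengths $\alpha$ and $D$ are among them. Since $\alpha>zD$, we get $s=(i+e_D-e_\alpha)D$.

Now consider a maximal uninterrupted run of items. The value $i=j$ is constant during the run. At both of its ends, we have $s\in\{(i-1)D,\,iD,\,(i+1)D\}$; this includes the times $0$ and $y_0$, at which $s=iD$. So the run has length $D$ or $2D$. Length $2D$ would require $e_\alpha=1$ at its start and $e_\alpha=0$ at its end, which is impossible. Hence the runs form a solution of 3-Partition.

**Identical machines.** Let $n:=18z+1$, $\mu:=n^2$, $\Lambda:=4n\mu$ and $y:=\Lambda y_0$. We change the instance in three steps:

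1. Multiply all lengths by $\Lambda$.
2. Shorten every exclusive job by $2\mu$, and add two non-exclusive jobs of length $\mu$ to its group. There are now $n$ jobs.
3. In group $c\in\{1,2\}$, choose one of the original non-exclusive jobs. Lengthen every other job of the group by $n^{c-1}$, and shorten the chosen job by the total amount added.

All lengths are positive, and each group has total length $y$. The third step changes the total length of a subset of group $c$ by $x_cn^{c-1}$ for an integer $x_c$ with $|x_c|<n$. Moreover, $x_c=0$ holds only for the empty set and for the whole group.

Given a solution of 3-Partition, stretch the schedule from above by $\Lambda$ and place each exclusive job between its two new jobs. Before the third step, any two exclusive jobs are at least $2\mu$ apart. That step moves every starting and completion time by less than $\mu$, so they still do not overlap.

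Conversely, in a schedule with makespan $y$, every machine has load exactly $y$. Before the third step, all lengths were multiples of $\mu$, and so is $y$. The jobs on any one machine therefore satisfy $x_1+nx_2\equiv0\pmod{n^2}$, which forces $x_1=x_2=0$. Thus each of the groups 1 and 2 lies on a single machine and fills it, and group 3 lies on the remaining machine.

The changes in the second and third step sum to at most $20z\mu+4\mu<\Lambda/2$ in absolute value. By Observation 3.3, we obtain a schedule for the dedicated instance with makespan $y_0$ in which no exclusive jobs overlap. So the 3-Partition instance is positive. All numbers are polynomially bounded in $z$ and $D$, which completes the proof. ∎
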